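# A Short Proof of the Strong Convergence of the Viscosity Approximation Process for Strongly Quasinonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wongchan and Saejung (2011) on the viscosity process in a Hilbert space, for a strongly quasinonexpansive mapping $T$ with $I-T$ demiclosed at zero and parameters that tend to zero and have infinite sum. The proof rests on one inequality for a single step. It needs no lemma on real sequences, no division into cases, and no prior bound on the iterates.

## 1. Introduction

Throughout, $C$ is a closed convex subset of a real Hilbert space $H$, and $\to$ and $\rightharpoonup$ stand for norm and weak convergence. Let $T:C\to C$ have a nonempty fixed-point set $\operatorname{Fix}(T)$. We call $T$ *quasinonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\operatorname{Fix}(T)$. We call it *strongly quasinonexpansive* if, in addition, $w_k-Tw_k\to0$ for every bounded sequence $\{w_k\}$ in $C$ with $\|w_k-p\|-\|Tw_k-p\|\to0$ for some $p\in\operatorname{Fix}(T)$. The mapping $I-T$ is *demiclosed at zero* if $w_k\in C$, $w_k\rightharpoonup q$ and $w_k-Tw_k\to0$ together imply $q\in\operatorname{Fix}(T)$.

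Let $f:C\to C$ be a *contraction*, that is, a Lipschitz mapping with constant $\alpha\in[0,1)$. Given $\{\alpha_n\}\subset(0,1)$, the viscosity approximation process is

$$
x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}
$$

Moudafi [1] introduced it for nonexpansive mappings, and Maingé [2] studied it for averages of the identity and a quasinonexpansive mapping. Wongchan and Saejung corrected and extended Maingé's work as follows.

**Theorem 1.1** ([3, Theorem 2.3]). *Assume that $T:C\to C$ is strongly quasinonexpansive, that $I-T$ is demiclosed at zero, and that $f:C\to C$ is a contraction. If*

(C1) $\alpha_n\to0$,

(C2) $\sum_{n=1}^\infty\alpha_n=\infty$,

*then every sequence generated by (1.1) converges in norm to a point $z\in\operatorname{Fix}(T)$ satisfying*

$$
\langle f(z)-z,\,q-z\rangle\le0\qquad\text{for all }q\in\operatorname{Fix}(T). \tag{1.2}
$$

Extensions to sequences of mappings appear in [4, 5].

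The proof in [3] first bounds the iterates, derives a recursive inequality for $\|x_n-z\|^2$, and estimates an upper limit along subsequences. It then splits into two cases. If $\|x_n-z\|$ is eventually nonincreasing, it applies a version of Xu's lemma [6]. Otherwise it applies Maingé's subsequence lemma [2, 7].

This pattern has been shortened in several ways. The lemmas of Saejung and Yotkaew [8] and of He and Yang [9] move both cases into a single statement about real sequences. Another known device, used for split feasibility problems, keeps the residual divided by $\alpha_n$ inside the error term of Xu's lemma, which avoids the two cases. For a Halpern iteration in $\mathbb R^n$, Barros et al. [10, Lemma 3.1] use a further lemma on real sequences, proved by treating the lower and upper limits in turn. Each of these routes still ends in an auxiliary convergence lemma.

Our aim is to prove Theorem 1.1 without such a lemma. We show that a step with a sufficiently small parameter $t$, taken from *any* point of $C$, either ends within $\varepsilon$ of $z$ or shrinks the distance to $z$ by the factor $1-\frac{1-\alpha}{2}t$. The theorem follows by multiplying these factors.

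## 2. Result

We use only the following textbook facts (see [11]), together with Banach's contraction principle.

- Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
- The metric projection $P_F$ onto a nonempty closed convex set $F\subset H$ is nonexpansive, and $\langle x-P_Fx,\,q-P_Fx\rangle\le0$ for all $x\in H$ and $q\in F$.

The argument gives Theorem 1.1 together with an estimate.

**Theorem 2.1.** *Let $T$ and $f$ be as in Theorem 1.1, and put $c:=(1-\alpha)/2$. There is a point $z\in\operatorname{Fix}(T)$ satisfying (1.2) with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, whenever $\{x_n\}$ is generated by (1.1) and $\alpha_n<\delta$ for all $n\ge N$,*

$$
\|x_{n+1}-z\|\le\max\Big\{\varepsilon,\ \|x_N-z\|\,e^{-c(\alpha_N+\cdots+\alpha_n)}\Big\}\qquad(n\ge N). \tag{2.1}
$$

*In particular, $x_n\to z$ under (C1) and (C2).*

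The point $z$ is found in the standard way. A point $p\in C$ is fixed by $T$ if and only if $\|Tx-p\|\le\|x-p\|$ for every $x\in C$; for the "if" part, take $x=p$. Each of these conditions reads $2\langle x-Tx,p\rangle\le\|x\|^2-\|Tx\|^2$, so $\operatorname{Fix}(T)$ is closed and convex. The contraction $P_{\operatorname{Fix}(T)}\circ f$ of $C$ therefore has a fixed point $z$, which lies in $\operatorname{Fix}(T)$ and satisfies (1.2). Put $u:=f(z)-z$.

**Lemma 2.2.** *For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all $x\in C$ and $t\in(0,\delta)$,*

$$
\|tf(x)+(1-t)Tx-z\|\le\max\{\varepsilon,\ (1-ct)\|x-z\|\}. \tag{2.2}
$$

*Proof.* If not, there are $\varepsilon>0$, points $w_k\in C$ and numbers $t_k\in(0,1)$ with $t_k\to0$ such that $y_k:=t_kf(w_k)+(1-t_k)Tw_k$ satisfies

$$
\|y_k-z\|>\varepsilon,\qquad\|y_k-z\|>(1-ct_k)\|w_k-z\|. \tag{2.3}
$$

Since $y_k-z-t_ku=t_k(f(w_k)-f(z))+(1-t_k)(Tw_k-z)$ and $1-2ct_k\le(1-ct_k)^2$, we have

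$$
\|y_k-z-t_ku\|\le(1-2ct_k)\|w_k-z\|\le(1-ct_k)\|y_k-z\|. \tag{2.4}
$$

By the Cauchy–Schwarz inequality, $\langle y_k-z-t_ku,\,y_k-z\rangle\le(1-ct_k)\|y_k-z\|^2$, that is,

$$
c\|y_k-z\|^2\le\langle u,\,y_k-z\rangle. \tag{2.5}
$$

Thus $\{y_k\}$ is bounded. So is $\{w_k\}$, by (2.3) and $c\le1/2$, and hence so are $\{f(w_k)\}$ and $\{Tw_k\}$. It follows that $y_k-Tw_k=t_k(f(w_k)-Tw_k)\to0$, and (2.3) gives

$$
0\le\|w_k-z\|-\|Tw_k-z\|\le ct_k\|w_k-z\|+\|y_k-Tw_k\|\to0. \tag{2.6}
$$

As $T$ is strongly quasinonexpansive, $w_k-Tw_k\to0$. Pass to a subsequence with $w_k\rightharpoonup q$. Then $y_k\rightharpoonup q$, and $q\in\operatorname{Fix}(T)$ by demiclosedness. Now (2.3), (2.5) and (1.2) yield $c\varepsilon^2\le\langle u,q-z\rangle\le0$, a contradiction. ∎

*Proof of Theorem 2.1.* Given $\varepsilon>0$, take $\delta$ from Lemma 2.2. If $\alpha_n<\delta$ for all $n\ge N$, then $1-c\alpha_n\le e^{-c\alpha_n}$ gives

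$$
\|x_{n+1}-z\|\le\max\{\varepsilon,\ e^{-c\alpha_n}\|x_n-z\|\}\qquad(n\ge N),
$$

and (2.1) follows by induction. Under (C1) such an $N$ exists, and under (C2) the exponential in (2.1) tends to zero. Hence $\|x_n-z\|\le\varepsilon$ for all large $n$. ∎

**Remark 2.3** (Sources of the ideas). Inequality (2.5) is a counterpart of [3, (2.18)] and of the usual estimate for the implicit viscosity scheme [12]. The passage from (2.6) to a weak limit in $\operatorname{Fix}(T)$ is the argument of [3, Lemma 2.6]. Descending into a small ball and remaining there is also a familiar pattern; see the proof of Xu's lemma in [13, Lemma 2.6]. A uniform decrease away from a target set underlies the quasi-shrinking mappings of Yamada and Ogura [14] (see also [15]), where it concerns the distance to $\operatorname{Fix}(T)$ under $T$ itself.

What shortens the proof is the choice of steps to examine. Maingé's method looks at steps where the distance to $z$ increases. We look at all steps that *fail to contract it by the factor $1-ct$*. Because $c$ is only half of $1-\alpha$, these steps still satisfy (2.5), which makes them bounded automatically. All other steps contract at a rate that (C2) handles directly.

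**Remark 2.4.** The number $\delta$ is independent of $x_1$ and of $\{\alpha_n\}$. The identity preceding (2.4) also gives $\|x_{n+1}-z\|\le\|x_n-z\|+\|u\|$, so $\|x_N-z\|\le\|x_1-z\|+N\|u\|$. By (2.1), for a fixed sequence $\{\alpha_n\}$ satisfying (C1) and (C2), the convergence is uniform over bounded sets of starting points. Since $\delta$ is obtained by contradiction, this is not an explicit rate.

**Example 2.5.** Lemma 2.2 can fail for a mapping that is only nonexpansive. Take $C=H=\mathbb R$, $Tx=-x$ and $f\equiv1$, so that $z=0$ and $c=1/2$. At $x=-1$ the left side of (2.2) equals $1$ for every $t\in(0,1)$, while the right side is less than $1$ whenever $\varepsilon<1$.

## 3. Conclusion

Theorem 1.1, under its original hypotheses, follows from the one-step inequality (2.2). That inequality depends only on $T$ and $f$, and it is proved by one application of the Cauchy–Schwarz inequality and one weakly convergent subsequence. Conditions (C1) and (C2) are each used once, when the inequality is iterated.
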